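# An Elementary Reduction of Budget-Constrained Markov Decision Processes to Unconstrained Ones

Claude

*Autonomous unpublished manuscript*

***Abstract*—Caramanis, Dimitrov, and Morton use the ellipsoid method to solve a feasible discounted Markov decision process (MDP) with $m$ expected budget constraints in time $O(\mathrm{poly}(m,\log U)\cdot\mathrm{VI})$. Here VI is the time needed to solve an unconstrained MDP, and $U$ measures the numbers in the problem. We give a short, self-contained proof of this bound, using a damped simplex pivot in place of the ellipsoid method. The proof tracks one determinant. It needs no duality theorem, volume estimate, or linear programming solver. If $U$ bounds only magnitudes, then $O(m^3\log(U/\varepsilon))$ calls to an exact unconstrained solver meet the optimal reward and every budget to within $\varepsilon$. The solution is exact, within the stated time, if $U$ also bounds the denominators of the budgets and of the expected rewards and costs of deterministic policies, or if $\log U$ is the bit length of the input. The original argument tacitly needs a convention of this kind, and we show that its exact guarantee fails without one.**

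## I. Introduction

A budget-constrained MDP asks for a policy of largest expected reward among those whose expected costs respect $m$ given limits [1]. Charging a price for each cost removes the constraints and leaves an ordinary MDP. It is natural to ask how many ordinary MDPs must be solved before some mixture of their solutions solves the constrained problem.

Caramanis, Dimitrov, and Morton [4, Theorem III.1] answer this question with a running time of $O(\mathrm{poly}(m,\log U)\cdot\mathrm{VI})$, for any unconstrained solver of running time VI. Following Bertsimas and Orlin [2], they dualize a linear program with one variable per deterministic policy. They solve the dual by the theorem that separation implies optimization [10], and recover a policy by solving a second linear program. Most of the work in that proof lies in these two cited tools.

This paper proves the bound without either tool. We keep a square matrix of order $m+1$ whose columns sum to the all-ones vector and carry weights on policies. If the weights total $\tau$, the corresponding mixture has error at most $1/\tau$. Each round multiplies the determinant by at least a fixed factor, and the determinant is bounded by a polynomial in $\tau$. Hence the error falls geometrically (Theorem III.1). Gaussian elimination then makes the solution exact (Theorem III.2).

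Our statement differs from the printed one in two ways. First, we obtain the same output and time bound with a different rule for choosing prices; we do not analyze the ellipsoid iterates. Second, we make the precision explicit. The ellipsoid bound quoted in [4] concerns integer data, but it is applied to expected rewards and costs, which are fractions. For an exact solution, the running time must therefore account for their denominators. If $U$ bounds magnitudes alone, the exact claim is false for the algorithm of [4] (Theorem IV.1). We do not treat the second algorithm of [4], which is based on online learning.

Our matrix update, and the growth of its determinant, come from the method of simplices of Yamnitsky and Levin [14]. They use it to shrink a simplex around the solutions of a system of inequalities. The idea of carrying multipliers along a cutting-plane method appears in Burrell and Todd [3]. Our contribution is to compare the determinant directly with the weight on policies. Convergence and the recovery of a policy then become a single inequality.

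The closest earlier arguments treat these two tasks separately. Nemirovski, Onn, and Rothblum [12] recover a primal solution by a backward pass through the ellipsoids. Gladin, Gasnikov, and Dvurechensky [8] cover polytope methods, including simplices, by solving an auxiliary linear program for multipliers of large weight; their primal recovery assumes strict feasibility. Dadush, Végh, and Zambelli [6] extract certificates from quadratic forms maintained alongside a cutting-plane or rescaling [5] method, and reach exact solutions by recursion. For constrained MDPs, Gladin et al. [9] combine Vaidya's method with entropy regularization, assuming strict feasibility and ergodicity. Several of these methods depend better on $m$ than ours does. Ours has one loop and needs no strictly feasible policy, no bound on optimal prices, and no search over objective values.

Section II fixes notation. Section III contains the whole proof. Section IV discusses precision, and Section V summarizes.

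## II. Basics of Constrained MDPs

Consider an infinite-horizon MDP with $n$ states, $k$ actions per state, discount factor $\alpha\in(0,1)$, transition probabilities $\bar p(s'\mid s,a)$, and initial distribution $\mathbf w$. A policy is represented by the expected discounted number of times, $x_{s,a}$, that it takes action $a$ in state $s$. These vectors form the polytope

$$\mathbb X=\Big\{\mathbf x\ge 0:\ \sum_a x_{s,a}-\alpha\sum_{s',a}\bar p(s\mid s',a)\,x_{s',a}=w_s\ \text{ for all } s\Big\},$$

whose extreme points come from deterministic policies [1]. Given rewards $\mathbf r$, a cost matrix $\mathbf C$ with $m\ge1$ rows, and budgets $\mathbf b$, the problem is

$$z^*=\max\{\mathbf r^\intercal\mathbf x:\ \mathbf x\in\mathbb X,\ \mathbf C\mathbf x\le\mathbf b\}.\tag{1}$$

We assume that model (1) is feasible.

As in [4], a *solver* takes any reward vector and returns a maximizer over $\mathbb X$ in time VI, where $nk=O(\mathrm{VI})$. Time counts arithmetic operations; Section IV shows how to keep the numbers short. Let $\mathbb E$ consist of the extreme points of $\mathbb X$ and any other points that the solver returns.

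Let $U$ be an integer exceeding $1/(1-\alpha)$ and the magnitude of every input number. The coordinates of each $\mathbf x\in\mathbb X$ sum to $1/(1-\alpha)$, so $\mathbf r^\intercal\mathbf x$ and the entries of $\mathbf C\mathbf x$ have magnitude below $U^2$.

For exact solutions we also use an integer $D$ such that the entries of $\mathbf b$, and of $\mathbf r^\intercal\mathbf x$ and $\mathbf C\mathbf x$ for $\mathbf x\in\mathbb E$, are fractions with denominators at most $D$. These numbers are the coefficients of the linear program to which [4] applies the ellipsoid method.

For rational input of bit length $L$, and a solver that returns deterministic policies, we can always take $\log D=O(L^2)$. Indeed, let $Q\le 2^L$ be the product of the input denominators. After multiplication by $Q$, the $n$ equations that determine the vector of a deterministic policy have integer data and columns of $\ell_1$-norm at most $2Q$. By Cramer's rule, $D=Q(2Q)^n$ suffices. Here and below we use the fact that a determinant is at most, in magnitude, the product of the $\ell_1$-norms of its rows, or of its columns. This follows by expanding that product.

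## III. A Damped Pivot Approach

Put $d=m+1$, index coordinates by $0,\dots,m$, and define the *shortfall* of $\mathbf x\in\mathbb X$ by

$$\mathbf h(\mathbf x)=\big(z^*-\mathbf r^\intercal\mathbf x,\ \mathbf C\mathbf x-\mathbf b\big)\in\mathbb R^d .$$

The map $\mathbf h$ is affine and its entries are at least $-2U^2$. A point $\mathbf x$ is optimal exactly when $\mathbf h(\mathbf x)\le0$. The unknown value $z^*$ is used only in the analysis.

**Columns.** A *column* is a vector $\mathbf a\in\mathbb R^d$ stored with finitely many weights $\theta_{\mathbf x}\ge0$, $\mathbf x\in\mathbb E$, such that

$$\mathbf a\ \ge\ \sum_{\mathbf x}\theta_{\mathbf x}\,\mathbf h(\mathbf x).\tag{2}$$

Its *mass* is $\tau=\sum\theta_{\mathbf x}$. Each unit vector $\mathbf e_i$ is a column of mass zero. A nonnegative combination of columns is a column, with the weights combined in the same way.

If $\tau>0$, the column's *mixture* $\bar{\mathbf x}=\frac1\tau\sum\theta_{\mathbf x}\mathbf x$ lies in $\mathbb X$ and satisfies $\mathbf h(\bar{\mathbf x})\le\mathbf a/\tau$. To reach shortfall at most $\varepsilon$, it therefore suffices to write the all-ones vector $\mathbf 1$ as a column of mass at least $1/\varepsilon$.

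**Pricing.** For any $\mathbf q=(q_0,\boldsymbol\lambda)\in\mathbb R^d$, at most one solver call produces a column $\mathbf g$ with $\mathbf q^\intercal\mathbf g\le0$.

If some $q_i\le0$, take $\mathbf g=\mathbf e_i$. Otherwise call the solver with rewards $(q_0\mathbf r-\mathbf C^\intercal\boldsymbol\lambda)/\sum_i q_i$, which have magnitude below $U$. Its answer $\hat{\mathbf x}$ minimizes $\mathbf q^\intercal\mathbf h$ over $\mathbb X$. Comparison with an optimal solution of (1) gives $\mathbf q^\intercal\mathbf h(\hat{\mathbf x})\le0$. Raise coordinate $0$ of $\mathbf h(\hat{\mathbf x})$ until this inner product is zero. The result,

$$\mathbf g=\big(-\boldsymbol\lambda^\intercal(\mathbf C\hat{\mathbf x}-\mathbf b)/q_0,\ \ \mathbf C\hat{\mathbf x}-\mathbf b\big)\ \ge\ \mathbf h(\hat{\mathbf x}),$$

is a column of mass one, and it is computed without $z^*$.

**Pivoting.** We maintain a matrix $\mathbf A$ of columns $\mathbf a_0,\dots,\mathbf a_m$ with

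$$\mathbf a_0+\dots+\mathbf a_m=\mathbf 1,\qquad \det\mathbf A>0,\tag{3}$$

starting from the identity. In each round, solve $\mathbf A^\intercal\mathbf q=\mathbf 1$, obtain $\mathbf g$ by pricing, and solve $\mathbf A\mathbf u=\mathbf g$. Then

$$\sum_i u_i=\mathbf q^\intercal\mathbf g\le0.\tag{4}$$

Suppose first that $\mathbf u\le0$. Then $\mathbf 0=\mathbf g+\sum_i|u_i|\,\mathbf a_i$ is a column. Its mass is positive, since otherwise $\mathbf g$ would be a unit vector and all the other terms would be nonnegative by (2). Its mixture is therefore optimal, and we stop.

Otherwise let $u_j>0$ be the largest entry of $\mathbf u$. Set $\delta=1/(2d^2)$ and $\gamma=\delta/u_j$, and update

$$\mathbf a_i\leftarrow(1-\gamma u_i)\,\mathbf a_i\quad(i\ne j),\qquad \mathbf a_j\leftarrow(1-\gamma u_j)\,\mathbf a_j+\gamma\,\mathbf g.\tag{5}$$

In the language of column generation [7], we take a fraction $\delta$ of a simplex step and merge the entering column into the leaving one. All coefficients in (5) are positive, because $\gamma u_i\le\delta<1$, so the new vectors are columns. Their sum changes by $\gamma(\mathbf g-\mathbf A\mathbf u)=\mathbf 0$.

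**The Determinant.** Write the new columns in the basis of the old ones. For $i\ne j$, column $i$ is $(1-\gamma u_i)\mathbf e_i$. Column $j$ has $j$th coordinate $1-\gamma u_j+\gamma u_j=1$. The update thus multiplies $\det\mathbf A$ by $\prod_{i\ne j}(1-\gamma u_i)$.

Among the numbers $\gamma u_i$ with $i\ne j$, let the positive ones sum to $P$ and the negative ones to $-N$. Then $P+\delta\le d\delta<1$, and (4) gives $N\ge P+\delta$. Hence

$$\prod_{i\ne j}(1-\gamma u_i)\ \ge\ (1-P)(1+N)\ \ge\ 1+\delta-P(P+\delta)\ \ge\ 1+\delta-d^2\delta^2\ =\ 1+\frac1{4d^2}.\tag{6}$$

So (3) persists, and the determinant at least doubles every $4d^2$ rounds.

Now let $\tau$ be the total mass of the columns of $\mathbf A$. By (2), the negative entries of any row have total magnitude at most $2U^2\tau$. The row sums to one, so its $\ell_1$-norm is at most $1+4U^2\tau$. After $t$ pivots we therefore have

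$$2^{\,t/(4d^2)}\ \le\ \det\mathbf A\ \le\ (1+4U^2\tau)^d.\tag{7}$$

Unless we stop earlier, the column $\sum_i\mathbf a_i=\mathbf 1$ thus reaches mass $1/\varepsilon$ within $T=1+4d^3\log_2(1+4U^2/\varepsilon)$ rounds. A round takes at most one solver call and $O(mnk+d^3+dT)$ other operations. This proves the theorem below.

**Algorithm 1:** Solution of model (1) to accuracy $\varepsilon$.

1) Set $\mathbf A=\mathbf I$, with all weights zero.
2) While the total mass is below $1/\varepsilon$:
   a) Solve $\mathbf A^\intercal\mathbf q=\mathbf 1$, obtain $\mathbf g$ by pricing, and solve $\mathbf A\mathbf u=\mathbf g$.
   b) If $\mathbf u\le0$, return the mixture of $\mathbf g+\sum_i|u_i|\mathbf a_i$. Otherwise apply (5).
3) Return the mixture of $\sum_i\mathbf a_i$.

**Theorem III.1.** *Let model (1) be feasible and let $0<\varepsilon<1$. Algorithm 1 returns $\bar{\mathbf x}\in\mathbb X$ with $\mathbf r^\intercal\bar{\mathbf x}\ge z^*-\varepsilon$ and $\mathbf C\bar{\mathbf x}\le\mathbf b+\varepsilon\mathbf 1$. It makes $O(m^3\log(U/\varepsilon))$ solver calls and takes time $O(\mathrm{poly}(m,\log(U/\varepsilon))\cdot\mathrm{VI})$.*

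**An Exact Solution.** We finish by moving to a basic solution, as is customary for interior point methods [11]. Introduce an overuse variable $y$ and slacks $\boldsymbol\sigma$, and consider the $d$ equations

$$\sum_{\mathbf x\in\mathbb E}\theta_{\mathbf x}=1,\qquad \sum_{\mathbf x\in\mathbb E}\theta_{\mathbf x}\,\mathbf C\mathbf x-y\mathbf 1+\boldsymbol\sigma=\mathbf b,\qquad \boldsymbol\theta,\,y,\,\boldsymbol\sigma\ge0.\tag{8}$$

The reward of a solution is $z=\sum\theta_{\mathbf x}\,\mathbf r^\intercal\mathbf x$. A solution is *basic* if the coefficient vectors of its positive variables are linearly independent.

In a basic solution, the positive variables solve a nonsingular subsystem of order at most $d$. Clearing denominators in each of its equations gives integer coefficients of magnitude at most $U^2D^{d+1}$. By Cramer's rule, the variables have a common denominator at most $(dU^2D^{d+1})^d$. Thus $y$ and $z$ have denominators at most

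$$\Delta=(dU^2D^{d+2})^d.$$

The same holds for $z^*$. With $y$ fixed at zero, maximizing $z$ over (8) is model (1), and this maximum is attained at a basic solution.

Put $M=3U^2\Delta$ and run Algorithm 1 with $\varepsilon=1/((M+2)\Delta^2)$. Its normalized weights, with $y=\varepsilon$, give a solution of (8) satisfying

$$z-My\ \ge\ z^*-(M+1)\varepsilon\ >\ z^*-\Delta^{-2}.\tag{9}$$

While the solution is not basic, find a linear dependence among the coefficient vectors of at most $d+1$ positive variables. Orient it so that moving along it does not decrease $z-My$. Some variable decreases along this direction: a nonzero direction with no negative entry would fix $\boldsymbol\theta$ and increase $y$, lowering $z-My$. Move until a variable reaches zero. After at most $T+d$ such steps, each costing $O(d^3)$ operations, the solution is basic and still satisfies (9).

Since $z-z^*<2U^2$, inequality (9) gives $My<2U^2+1\le3U^2$. Hence $y<1/\Delta$, which forces $y=0$. The mixture is then feasible for model (1), so $z^*-\Delta^{-2}<z\le z^*$. Distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$, so $z=z^*$. Finally, $\log(1/\varepsilon)=O(m^2\log(UD))$. This proves the main result.

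**Algorithm 2:** Exact solution of model (1).

1) Run Algorithm 1 with $\varepsilon=1/((M+2)\Delta^2)$.
2) Move to a basic solution of (8) without decreasing $z-My$.
3) Return $\sum\theta_{\mathbf x}\mathbf x$ and its reward $z$.

**Theorem III.2.** *Let model (1) be feasible, let* VI *be the running time of any solver for the unconstrained MDP, and let $U$ and $D$ be as in Section II. Algorithm 2 returns the optimal value and an optimal solution of model (1). It makes $O(m^5\log(UD))$ solver calls and takes time $O(\mathrm{poly}(m,\log(UD))\cdot\mathrm{VI})$.*

*In particular, the time is $O(\mathrm{poly}(m,\log U)\cdot\mathrm{VI})$ if $U$ is chosen to be at least $D$. The same holds if the input is rational, $\log U$ is at least its bit length, and the solver returns deterministic policies.*

The optimal solution uses only policies that the solver returned. Our prices can therefore also serve as the row generation scheme in the algorithm of [4].

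## IV. The Role of Precision

This section makes two points about precision. Neither is used in Section III.

**Keeping the Numbers Short.** Suppose the data are rational, and let $R=\lceil2+8U^2/\varepsilon\rceil$ and $\kappa=1/(8d^4R^d)$. After each pivot, round every entry of $\mathbf A$ up to a multiple of $\kappa$, and run until the mass reaches $2/\varepsilon$. Rounding up preserves (2). The pivot itself preserves the row sums, and (6) does not depend on their values. After $t$ pivots the row sums are thus at most $1+td\kappa$.

While the row sums are at most $2$ and the mass is below $2/\varepsilon$, every row has $\ell_1$-norm at most $R$, both before and after rounding. Replacing one row at a time shows that rounding changes the determinant by at most $d^2\kappa R^{d-1}\le1/(8d^2)$. By (6) and induction, the determinant stays at least one and gains a factor of at least $1+1/(8d^2)$ per round. It cannot exceed $R^d$, so these conditions last for at most $8d^3\log_2R$ pivots.

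Because $(1+8d^3\log_2R)\,d\kappa\le1$, the row sums are still at most $2$ one pivot later. The algorithm must therefore have stopped by then, with shortfall at most $\varepsilon$.

The entries of $\mathbf A$ now have $O(d\log(dR))$ bits at the start of each round. Hence $\mathbf q$, $\mathbf g$, $\mathbf u$, and $\gamma$ have $\mathrm{poly}(m,\log(UD/\varepsilon))$ bits. Keep the weights over a common denominator. Each pivot, and each elimination step of Algorithm 2, then lengthens them by only polynomially many bits. Both theorems thus hold with prices and weights of polynomial length.

**Why Denominators Matter.** Take $m=1$ and budget $1$. A *pricing scheme* deterministically chooses numbers $\lambda_1,\lambda_2,\dots$ and calls the solver with rewards $\mathbf r-\lambda_t\mathbf c$, where $\mathbf c$ is the cost vector. Its choices may depend on $n$, $k$, $U$, and the expected rewards and costs of earlier answers. The ellipsoid algorithm of [4] is such a scheme, and so is ours. We use a resisting oracle in the manner of Nemirovski and Yudin [13]; see also [6, Proposition 1.1].

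Identify a policy of expected reward $\rho$ and expected cost $c$ with the line $\lambda\mapsto\rho+\lambda(1-c)$. The solver returns a line that is highest at the query. Starting from $v_0=2$ and $\mu_0=1$, define

$$v_{t+1}=v_t+\tfrac12 16^{-t},\qquad \mu_{t+1}=\mu_t\pm4^{-t-1},$$

$$f_t(\lambda)=v_t+4^{-t}|\lambda-\mu_t|,\qquad I_t=\{\lambda:|\lambda-\mu_t|<4^{-t}\}.$$

Each $f_t$ is the maximum of two lines. The two choices of sign give disjoint intervals $I_{t+1}\subset I_t$. For either choice,

$$f_t\le v_{t+1}\ \text{ on } I_{t+1},\qquad f_{t+1}<f_t\ \text{ outside } I_t.\tag{10}$$

The first inequality holds because $|\lambda-\mu_t|\le\frac12 4^{-t}$ on $I_{t+1}$. The second follows from $f_{t+1}(\lambda)-f_t(\lambda)\le\frac9{16}16^{-t}-\frac34 4^{-t}|\lambda-\mu_t|$.

Fix $T\ge1$. On query $t\le T$, choose the sign in $\mu_t$ so that $\lambda_t\notin I_t$. Answer with the highest line of $f_0,\dots,f_t$, taking the earliest in case of a tie. Choose the sign in $\mu_{T+1}$ arbitrarily. The final instance consists of the $2T+2$ lines of $f_0,\dots,f_T$ and the constant line $v_{T+1}$. By (10),

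$$f_t(\lambda_t)>f_{t+1}(\lambda_t)>\dots>f_{T+1}(\lambda_t)\ge v_{T+1}.$$

So every answer is correct for the final instance, and the constant line is never returned.

The constant line is a feasible policy of reward $v_{T+1}$. On the other hand, $\mu_T>0$, so a feasible mixture of returned policies has reward at most the height of its line at $\mu_T$. By (10), this height is at most $\max_{t\le T}f_t(\mu_T)\le v_T<v_{T+1}$. No such mixture is optimal.

It remains to realize the lines by an MDP. Their rewards, $v_t\mp4^{-t}\mu_t$ and $v_{T+1}$, and their costs, $1\mp4^{-t}$ and $1$, are multiples of $2^{-4T-1}$ in $[0,4)$. Each is therefore a sum $\sum_{i=1}^{4T+3}2^{-i}\beta_i$ with digits $\beta_i\in\{0,4\}$.

Take $\alpha=1/2$. Give the initial state one action per line, with zero reward and cost. That action leads along its own path of $4T+3$ states, whose rewards and costs are the digits for that line. All paths end in an absorbing state with zero reward and cost. Duplicate actions so that every state has $2T+3$ of them. Then $n$ and $k$ depend only on $T$, and we may take $U=5$ and $D=2^{4T+1}$. We have proved the following.

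**Theorem IV.1.** *For every pricing scheme and every $T\ge1$, there is a feasible instance of model (1) with $m=1$, $U=5$, $\log D=O(T)$, and $O(T^2)$ states on which no mixture of the first $T$ solver answers is optimal. Here the solver breaks ties in favor of the earliest action.*

Thus no function of $m$ and the input magnitudes bounds the number of calls that such a scheme needs for an exact solution. For $m=1$ and $U=5$, the $O(\log D)$ calls of Theorem III.2 are optimal among pricing schemes, up to a constant factor.

## V. Summary

A feasible discounted MDP with $m$ budgets can be solved by repeating one damped pivot. The pivot preserves the row sums of a small matrix and increases its determinant, which forces the weight on the generated policies to grow. This gives accuracy $\varepsilon$ after $O(m^3\log(U/\varepsilon))$ unconstrained solves. Gaussian elimination then gives the exact bound of Caramanis, Dimitrov, and Morton, provided that $U$ accounts for denominators as well as magnitudes. Their algorithm needs that proviso too. We have not tried to optimize the exponent of $m$ or tested the method numerically.
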